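# A ONE-SQUARE PROOF OF THE HORIZON-TWO WORST CASE OF NESTEROV'S FAST GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take two gradient steps, with step sizes $1/L$ and $a/L$, on an $L$-smooth convex function, starting within distance $R$ of a minimiser. Korea Superintelligence Labs proved that, for $a\in[5/4,13/10]$, the smallest of the three squared gradient norms has worst-case value $L^2R^2/(2+a)^2$, attained in dimension one. This determines the horizon-two worst case of Nesterov's fast gradient method. Their proof is a computer-found certificate with ten interpolation inequalities and three squares. We prove the theorem by hand on the larger interval $[1,\sqrt2]$. Six interpolation inequalities, summed around three cycles, bound one inner product, and one square finishes the argument. Two complements, not needed for that proof, give the exact value for every $a\in[1,2]$ and the exact value for Nesterov's method at horizon three.

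## 1. Introduction

**The setting.** Let $L>0$, $R\ge0$ and $d\ge1$. Write $\mathcal F_{0,L}(\mathbb R^d)$ for the convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Nesterov's fast gradient method (FGM) [9] starts from $y_0=x_0$ and $t_0=1$, and iterates

$$
y_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad
t_{k+1}=\tfrac{1+\sqrt{1+4t_k^2}}2,\qquad
x_{k+1}=y_{k+1}+\tfrac{t_k-1}{t_{k+1}}(y_{k+1}-y_k). \tag{1}
$$

Its queried-gradient worst case at horizon $N$ is

$$
W_N(L,R,d):=\sup\ \min_{0\le k\le N}\|\nabla f(x_k)\|^2, \tag{2}
$$

where the supremum runs over $f\in\mathcal F_{0,L}(\mathbb R^d)$, minimisers $x_\star$ of $f$, and starting points with $\|x_0-x_\star\|\le R$. The first two updates in (1) are ordinary gradient steps,

$$
x_1=x_0-\tfrac1L\nabla f(x_0),\qquad x_2=x_1-\tfrac aL\nabla f(x_1), \tag{3}
$$

with $a=a_{\rm FGM}:=1+(t_1-1)/t_2$.

**What is known, and how it was proved.** Kim and Fessler [3] showed that $W_N\le L^2R^2/S_N$, where $S_N=\sum_{k=0}^Nt_k^2$. Du [2] proved equality for $N\ge7$ and $d\ge N-4$, found $W_1=L^2R^2/4$, and left $2\le N\le6$ open.

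Horizon two was settled in [1]. Theorem 4.1 there states that the worst case of (3) is $L^2R^2/(2+a)^2$ for all $a\in[5/4,13/10]$, and that rank-one data attain it. The upper bound is a dual certificate over $\mathbb Q(a)$, obtained from a semidefinite program. With denominators cleared, it is an identity in thirteen data variables with coefficients of degree up to eight in $a$, which is checked in Lean. Its sign conditions include the positivity of a quartic. We know of no other proof of that theorem.

**What this paper proves.**

- Theorem 3.1 is the theorem of [1], over the same finite data and with the same extremal instance, for every $a\in[1,\sqrt2]$. Its short proof is the purpose of the paper.
- Corollary 3.4 deduces $W_2=L^2R^2/(2+a_{\rm FGM})^2$ in every dimension.
- Section 4 contains two complements. Among $a\in[1,2]$, the formula holds exactly when $a\le(\sqrt{17}-1)/2$ (Proposition 4.2). The value of $W_3$ predicted numerically in [1, Remark 5.1] is correct (Proposition 4.3).

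**Method.** On the extremal instance, $L(x_0-x_\star)$ equals $(2+a)\nabla f(x_1)$. We therefore bound the single inner product $\langle\nabla f(x_1),x_0-x_\star\rangle$ from below, as Du does at horizon one. The second step adds one cross term, $\langle\nabla f(x_1),\nabla f(x_2)\rangle$. Cocoercivity removes it, as in the work of Teboulle and Vaisbourd [5], and Young's inequality then gives the theorem. Section 5 describes these debts in more detail.

## 2. Preliminaries

**2.1. Normalisation.** All gradients vanish if $R=0$. If $R>0$, replace $f$ by $x\mapsto\big(f(x_\star+Rx)-f(x_\star)\big)/(LR^2)$. This carries trajectories of (1) and (3) to trajectories with $L=1$, and divides squared gradient norms by $L^2R^2$. We may thus assume

$$L=R=1,\qquad x_\star=0,\qquad f(x_\star)=0.$$

Put $g_i=\nabla f(x_i)$ and $f_i=f(x_i)$, so that $g_\star=0$ and $f_\star=0$.

**2.2. Interpolation inequalities.** The only outside fact we use is the following textbook inequality ([10, Theorem 2.1.5]; see also [4, Theorem 4]). For $f\in\mathcal F_{0,1}(\mathbb R^d)$ and any two points $x_i,x_j$,

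$$
A_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ \ge\ 0. \tag{4}
$$

Function values cancel when (4) is summed around a cycle of indices. A cycle of length two gives cocoercivity:

$$A_{ij}+A_{ji}=\langle g_i-g_j,x_i-x_j\rangle-\|g_i-g_j\|^2\ge0 .$$

**2.3. The finite problem.** We use the formulation of [1, Definition 2.3].

**Definition 2.1.** Fix $a\in\mathbb R$. A *datum* is a positive semidefinite $4\times4$ matrix $P$ together with reals $f_0,f_1,f_2$. Write $P$ as the Gram matrix of vectors $x_0,g_0,g_1,g_2$, and set

$$x_1=x_0-g_0,\qquad x_2=x_1-ag_1 .$$

The datum is *feasible* if $\|x_0\|\le1$ and (4) holds for all $i,j\in\{0,1,2,\star\}$. Its *value* is $\min_{0\le k\le2}\|g_k\|^2$. The set of values of feasible data is denoted by $\mathcal W_2(a)$.

Feasibility and value do not depend on the choice of vectors. By (4), every normalised run of (3) yields a feasible datum.

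**2.4. The Huber function.** For $s>0$ define

$$
\phi_s(x)=\begin{cases}x^2/2,&|x|\le s,\\ s|x|-s^2/2,&|x|\ge s.\end{cases} \tag{5}
$$

Its derivative is the projection onto $[-s,s]$, which is nondecreasing and $1$-Lipschitz. Hence $\phi_s\in\mathcal F_{0,1}(\mathbb R)$, with minimum $\phi_s(0)=0$.

## 3. Horizon two

### 3.1. A general coefficient

**Theorem 3.1** (exact value for $1\le a\le\sqrt2$). *Let $a\in[1,\sqrt2]$ and $s=1/(2+a)$. The greatest element of $\mathcal W_2(a)$ is $s^2$. It is attained by the rank-one datum in which $x_0$ is a unit vector, $g_0=g_1=g_2=sx_0$, and*

$$(f_0,f_1,f_2)=\big(s-\tfrac{s^2}2,\ s-\tfrac{3s^2}2,\ \tfrac{s^2}2\big).$$

*Proof of the upper bound.* Take a feasible datum with value $m$. The three cycle sums

$$
\begin{aligned}
A_{01}+A_{10}&=\langle g_0-g_1,g_0\rangle-\|g_0-g_1\|^2,\\
A_{\star1}+A_{12}+A_{2\star}&=\langle g_1,x_1\rangle-a\langle g_1,g_2\rangle-\tfrac12\big(\|g_1\|^2+\|g_1-g_2\|^2+\|g_2\|^2\big),\\
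A_{12}+A_{21}&=a\langle g_1-g_2,g_1\rangle-\|g_1-g_2\|^2
\end{aligned}
$$

are nonnegative. Expanded, they say

$$\langle g_1,g_0\rangle\ge\|g_1\|^2, \tag{6}$$

$$\langle g_1,x_1\rangle\ge\|g_1\|^2+\|g_2\|^2+(a-1)\langle g_1,g_2\rangle, \tag{7}$$

$$(2-a)\langle g_1,g_2\rangle\ge\|g_2\|^2-(a-1)\|g_1\|^2. \tag{8}$$

Add (6) and (7), using $x_0=g_0+x_1$. Multiply by $2-a>0$, and remove the cross term by (8), which is allowed because $a\ge1$. Since $2(2-a)-(a-1)^2=3-a^2$, the result is

$$(2-a)\langle g_1,x_0\rangle\ge(3-a^2)\|g_1\|^2+\|g_2\|^2. \tag{9}$$

Young's inequality gives $2\langle g_1,x_0\rangle\le(2+a)\|g_1\|^2+\|x_0\|^2/(2+a)$. Inserting this into twice (9) yields

$$\frac{2-a}{2+a}\,\|x_0\|^2\ \ge\ (2-a^2)\|g_1\|^2+2\|g_2\|^2\ \ge\ (4-a^2)\,m, \tag{10}$$

where the last step uses $a^2\le2$. As $\|x_0\|\le1$, we obtain $m\le1/(2+a)^2$. □

*Proof of attainment.* Run (3) on $\phi_s$ from $x_0=1$. The iterates are $1$, $1-s$ and $1-(1+a)s=s$. Each is at least $s$, so all three gradients equal $s$. The function values are read off from (5), and the datum is feasible because it comes from a function in $\mathcal F_{0,1}(\mathbb R)$. This part works for every $a\ge0$. □

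**Remark 3.2** (the certificate). For comparison with [1], the proof amounts to the identity

$$
\begin{aligned}
\frac{2-a}{2+a}\|x_0\|^2-(2-a^2)\|g_1\|^2-2\|g_2\|^2
={}&\frac{2-a}{2+a}\,\|x_0-(2+a)g_1\|^2+2A_{12}+2(a-1)A_{21}\\
&+2(2-a)\,(A_{01}+A_{10}+A_{\star1}+A_{2\star}).
\end{aligned} \tag{11}
$$

It has six interpolation inequalities instead of ten, and one square instead of three. The multipliers of the $A_{ij}$ are affine in $a$, and the sign conditions reduce to $1\le a\le\sqrt2$.

**Remark 3.3** (uniqueness). For $1<a\le\sqrt2$, every maximising datum has the rank-one Gram matrix of Theorem 3.1. Indeed, if $m=s^2$, equality holds throughout (10) and every term on the right of (11) vanishes. Thus $\|x_0\|=1$, $g_1=sx_0$ and $\|g_2\|=s$. Equality in (8) gives $\langle g_1,g_2\rangle=s^2$, so $g_2=g_1$. Equality in (6) makes $w=g_0-g_1$ orthogonal to $g_1$ and $x_0$. Finally,

$$0\le A_{\star0}=A_{\star0}+A_{01}-A_{\star1}=\langle w,x_1\rangle=-\|w\|^2,$$

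so $g_0=g_1$.

### 3.2. The function class and Nesterov's coefficient

**Corollary 3.4.** *For $a\in[1,\sqrt2]$ and every $d\ge1$, the worst case of $\min_{k\le2}\|\nabla f(x_k)\|^2$ for (3), over $f\in\mathcal F_{0,L}(\mathbb R^d)$ and $\|x_0-x_\star\|\le R$, is $L^2R^2/(2+a)^2$. In particular,*

$$W_2(L,R,d)=\frac{L^2R^2}{\big(3+\frac{t_1-1}{t_2}\big)^2},$$

*which is strictly less than $L^2R^2/S_2$ when $R>0$.*

*Proof.* Normalise as in Section 2.1. Every run gives a feasible datum, so Theorem 3.1 is an upper bound. For a unit vector $e\in\mathbb R^d$, the function $x\mapsto\phi_s(\langle e,x\rangle)$ attains it from $x_0=e$.

For FGM we have $3/2<t_1<5/3$ and $t_1+\frac12<t_2<t_1+1$. Hence $1<a_{\rm FGM}<4/3<\sqrt2$. The relation $t_{k+1}^2=t_k^2+t_{k+1}$ gives $S_2=3+2t_1+t_2<9<(2+a_{\rm FGM})^2$. □

For $a=1$, the points of (3) are the points $y_0,y_1,y_2$ of (1). The post-gradient value $L^2R^2/9$, which has a separate certificate in [1, Proposition 3.2], is therefore also a case of Corollary 3.4.

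## 4. Beyond the interval and beyond horizon two

The proof of the main theorem is complete. This section obtains two further results by the longer route of telescoping squared distances, in the manner of [5, 6, 7].

Put $G_{ij}=\langle g_i,g_j\rangle$, $z_i=x_i-g_i$ and $h_i=f_i-\frac12G_{ii}$. Expanding (4), and then taking one index to be $\star$, gives

$$A_{ij}=h_i-h_j-\langle g_j,z_i-z_j\rangle,\qquad 0\le h_i\le\langle g_i,z_i\rangle=\langle g_i,x_i\rangle-G_{ii}. \tag{12}$$

**Lemma 4.1.** *For $a\ge1$, every feasible datum satisfies*

$$1\ge\|x_2\|^2+(1+a)\big[2h_2+(3-a)G_{11}+2(a-1)G_{12}+2G_{22}\big]. \tag{13}$$

*Proof.* From $x_0=x_1+g_0$ and $x_2=x_1-ag_1$ we get

$$\|x_0\|^2-\|x_2\|^2=G_{00}+2\langle g_0,x_1\rangle+2a\langle g_1,x_1\rangle-a^2G_{11}.$$

By (6) and Cauchy–Schwarz, $G_{00}\ge G_{11}$. Since $x_1=z_0=z_1+g_1$, (12) gives $\langle g_0,x_1\rangle\ge h_0\ge h_1+G_{11}$ and $\langle g_1,x_1\rangle\ge h_1+G_{11}$. The right side is therefore at least $(1+a)[2h_1+(3-a)G_{11}]$. Finally, $A_{12}\ge0$ reads $h_1\ge h_2+(a-1)G_{12}+G_{22}$. □

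**Proposition 4.2** (all coefficients in $[1,2]$). *For $a\in[1,2]$, the greatest element of $\mathcal W_2(a)$ is*

$$\max\Big\{\frac1{(2+a)^2},\ \frac{(a-1)^2}4\Big\},$$

*and a one-dimensional function attains it. It equals $1/(2+a)^2$ exactly when $a\le(\sqrt{17}-1)/2$.*

*Proof.* The first value is attained as in Theorem 3.1. The second is attained by $\phi_{1/2}$ from $x_0=1$, where the gradients are $\frac12,\frac12,\frac{1-a}2$. The first is at least the second exactly when $4-a-a^2\ge0$.

By (12), $h_2\ge0$ and $\|x_2\|\ge\|g_2\|$. Insert these in (13), multiply by $2-a$ and apply (8):

$$2-a\ \ge\ (1+a)(4-a-a^2)\,G_{11}+(4+a)\,G_{22}.$$

If $4-a-a^2\ge0$, both coefficients are nonnegative and their sum is $(2-a)(2+a)^2$. The value is then at most $1/(2+a)^2$.

Otherwise, (6) and (12) give $\langle g_1,x_0\rangle\ge2G_{11}$, so $G_{11}\le1/4$. Then

$$(4+a)G_{22}\le2-a+\tfrac14(1+a)(a^2+a-4)=\tfrac14(4+a)(a-1)^2. \qquad\square$$

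**Proposition 4.3** (horizon three). *Let $a=a_{\rm FGM}$, $c=(t_2-1)/t_3$ and $\eta=3+a+ac$. For every $d\ge1$,*

$$W_3(L,R,d)=L^2R^2/\eta^2\approx0.042722\,L^2R^2,$$

*and a one-dimensional function attains this value.*

*Proof.* Put $b=a-1$ and $\kappa=2+ac$, so that $\eta=1+a+\kappa$. In (1) we have $y_{k+1}=z_k$, and therefore

$$\delta_2:=z_1-z_2=bg_1+g_2,\qquad \delta_3:=z_2-z_3=bcg_1+cg_2+g_3 .$$

On $\phi_s$ with $s=1/\eta$, the queried points from $x_0=1$ are $\eta s$, $(\eta-1)s$, $\kappa s$ and $s$. All four gradients equal $s$. This gives the lower bound, in every dimension as in Corollary 3.4.

For the upper bound, take any normalised run. Young's inequality and (12) give

$$\|x_2\|^2\ge2\kappa\langle g_2,x_2\rangle-\kappa^2G_{22}\ge2\kappa h_2+\kappa(2-\kappa)G_{22}.$$

Also $h_2\ge\langle g_3,\delta_3\rangle$, because $A_{23}\ge0$ and $h_3\ge0$. Thus (13) implies

$$1\ge Q:=(1+a)\big[(3-a)G_{11}+2bG_{12}+2G_{22}\big]+\kappa(2-\kappa)G_{22}+2\eta\langle g_3,\delta_3\rangle .$$

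We subtract multiples of two nonnegative cycle sums,

$$
\begin{aligned}
B&:=A_{23}+A_{32}=\langle g_2-g_3,\delta_3\rangle,\\
C&:=A_{12}+A_{23}+A_{31}=\langle g_1-g_2,\delta_2\rangle+\langle g_1-g_3,\delta_3\rangle .
\end{aligned}
$$

Write $Q-10B-3C=\sum_{1\le i\le j\le3}q_{ij}G_{ij}$, and set $q_{ji}=q_{ij}$. To within $10^{-6}$, $b=0.281754$ and $c=0.434043$. The coefficients are as follows.

| | exact expression | value to within $10^{-3}$ |
|---|---|---|
| $q_{11}$ | $(1+a)(3-a)-3b(1+c)$ | $2.708$ |
| $q_{22}$ | $2(1+a)+\kappa(2-\kappa)-10c+3$ | $1.801$ |
| $q_{33}$ | $2\eta+13$ | $22.676$ |
| $q_{12}$ | $2b(1+a)-10bc-3(1-b+c)$ | $-3.394$ |
| $q_{13}$ | $(2\eta+13)bc-3$ | $-0.227$ |
| $q_{23}$ | $(2\eta+13)c-10$ | $-0.158$ |

The off-diagonal coefficients are negative, and $G_{ij}\le\frac12(G_{ii}+G_{jj})$. Hence

$$1\ge\sum_{i=1}^3\mu_iG_{ii},\qquad \mu_i:=q_{ii}+\tfrac12\sum_{j\ne i}q_{ij}.$$

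The table shows that $\mu_1>0.8$, $\mu_2>0.02$ and $\mu_3>22$. The sum of the $\mu_i$ is the value of $Q-10B-3C$ when $g_1=g_2=g_3$ is a unit vector. There $B=C=0$, so

$$\mu_1+\mu_2+\mu_3=(1+a)(3+a)+\kappa(2-\kappa)+2\eta(\kappa-1)=\eta^2 .$$

Therefore $\min_iG_{ii}\le1/\eta^2$. □

We prove nothing about horizons four, five and six.

## 5. Sources and earlier arguments

**Korea Superintelligence Labs.** The statement of Theorem 3.1 on $[5/4,13/10]$, its extremal datum, and the resulting value of $W_2$ are due to [1]. So is the formula for $W_3$, which appears there as an unproved numerical observation. Our attainment argument is the Huber construction used in [1]. Huber functions as worst-case instances go back to Drori and Teboulle [8].

**Du.** The proof of $W_1=L^2R^2/4$ in [2, Proposition 8.1] adds (6) to cocoercivity between $x_1$ and $x_\star$, and applies Cauchy–Schwarz to $\langle g_1,x_0-x_\star\rangle$. Section 3 keeps that inner product and replaces the cycle $(\star,1)$ by the cycle $(\star,1,2)$. The bound $G_{11}\le1/4$ in Proposition 4.2 is Du's argument unchanged.

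**Teboulle and Vaisbourd.** The combination $A_{12}+(a-1)A_{21}$, in which $\langle g_1,g_2\rangle$ cancels, gives the sufficient-decrease inequality of [5, Lemma 5], as quoted in [7, (3.4)]. Our use of (8) is the same cancellation.

**Later work on step sizes.** Building on [5], Wang, Ma, Yang and Zhou [6, Remark 3.1] telescope squared distances for the relaxed proximal point method. They obtain the tight gradient-norm factor $1/(1+N\alpha)$ for a constant step $\alpha\in(0,\sqrt2]$. Zhang and Jiang [7] develop related inequalities for concatenated schedules, and $(\sqrt{17}-1)/2$ is the value $\varphi(1,0)$ of the joining step in their Theorem 3.1.

Lemma 4.1 and the first case of Proposition 4.2 adapt this line of argument to the steps $(1,a)$, and we claim no new technique for them. That route uses eight interpolation inequalities and separate estimates for $\|g_0\|$ and $\|x_2-x_\star\|$. The proof in Section 3 needs neither estimate and no telescoping.

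## 6. Verification

Unlike those of [1], the proofs here have not been machine-checked. They rely on no cited result other than (4). The upper bound in Theorem 3.1 can be checked either from (6)–(10) or by expanding (11). The only step that depends on decimal arithmetic is the sign check in Proposition 4.3, where the smallest margin exceeds $0.02$ after allowing for rounding. The values $W_2\approx0.092851\,L^2R^2$ and $W_3\approx0.042722\,L^2R^2$ agree with the numerical results in [2, Table 1].
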